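# OUTCOME CONFOUNDING DECIDES THE COST OF CERTIFIED CAUSAL OPTIMIZATION UNDER A PAG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal optimization under a partial ancestral graph (PAG) aims to certify a good intervention cheaply even when effects are not identified. We show that this depends on one question: can the outcome be confounded with one of its ancestors? For every PAG and every positive distribution on finite domains, we give a necessary and sufficient condition for observational data to determine an optimal intervention. If any compatible model confounds the outcome, no action is optimal in all compatible models, and sharp lower bounds at best halve the certificate gap obtained from the trivial bound zero. With experiments, we prove an instance-wise dichotomy. If the true diagram can be enlarged within its equivalence class to confound the outcome, every sound procedure pays an unstructured bandit cost, even when the true system has no hidden confounders. Otherwise, provided the outcome is known to have no children and the true edges are detectable, confirming those edges yields a certificate at a cost independent of the tolerance and the gaps. Outcome-only exploration of possibly optimal targets can be worse by an unbounded factor.

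## 1 INTRODUCTION

Causal Bayesian optimization uses a causal graph and observational data to save experiments (Aglietti et al., 2020). With latent variables, conditional independences determine only a PAG. The PAG-CBO method (Anonymous, 2026) prunes intervention targets, bounds each remaining response, and stops when the intervals certify ε-optimality. Its premise is that a decision can be settled while effects remain ambiguous. Its certificate is proved valid, but it is left open when such a certificate exists and how many experiments any certificate requires.

Earlier work treats the graph and the bounds separately. Lee & Bareinboim (2018) characterize possibly optimal minimal intervention sets (POMISs), and show that setting the parents of an unconfounded outcome is optimal. Park et al. (2025) and Park & Lee (2026) extend POMISs to equivalence classes. These characterizations range over all distributions, so they do not say what a given distribution settles. Bellot (2024) bounds effects under a PAG, and Zhang & Bareinboim (2017) and Rahman et al. (2026) use bounds to discard actions. Elahi et al. (2024) learn the confounders of the outcome experimentally, under margin assumptions. The closest impossibility result is the classical fact that assumption-free bounds never sign a treatment effect (Manski, 1990). It does not extend to arbitrary known diagrams, since an instrument can sign an unidentified effect.

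We make three contributions. **(i)** We characterize when a PAG and a distribution determine an optimal action, and give the exact worst-case factor by which sharp lower bounds can help when the outcome may be confounded. **(ii)** We prove a graphical zero–one law. For a class of PAGs that includes all those without bidirected edges, the optimum is determined either for every positive distribution or for none. **(iii)** We prove the dichotomy for experimental cost. The lower bound holds at the true instance, against procedures that know the observational distribution, may set any variables, and observe all variables. The upper bound is attained by one procedure whose soundness needs no margin assumption.

## 2 PROBLEM SETUP

Let $\mathbf V=(X_1,\dots,X_d,Y)$. A *diagram* is an acyclic directed mixed graph on $\mathbf V$. A structural causal model (SCM) *with diagram* $G$ computes each variable by a function $\varphi_i$ of its parents and some mutually independent exogenous variables. Two vertices may share an exogenous variable only if they are joined by $\leftrightarrow$. A mechanism may ignore inputs, so an SCM with diagram $G$ also has every acyclic supergraph of $G$ as a diagram. Ancestor sets include the vertex itself.

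Fix a PAG $\mathcal G$ without selection variables, and let $[\mathcal G]$ be the set of diagrams with its m-separations. An SCM is *compatible* if it has a diagram $G\in[\mathcal G]$ and generates the observational distribution $p$. We then call $G$ *feasible*.

**Assumption 1 (Finite domains and positivity).** *Each variable has a finite domain with at least two values. The domain of $Y$ lies in $[0,1]$ and contains $0$ and $1$. The distribution $p$ is strictly positive, and a compatible SCM exists.*

**Interventions and objective.** An action $a=(S,s)$ sets a possibly empty set $S\subseteq\{X_1,\dots,X_d\}$ to $s$. We minimize $f_M(a)=\mathbb E_M[Y\mid\mathrm{do}(a)]$. The regret of $a$ in $M$ is $f_M(a)-\min_bf_M(b)$.

**Data and certificates.** A procedure knows $\mathcal G$ and $p$. In each round it chooses an action and observes a fresh sample of $\mathbf V$. After $\tau$ rounds it recommends $\hat a$. It is *$(\epsilon,\delta)$-sound* if, in every compatible SCM, it stops with regret above $\epsilon$ with probability at most $\delta$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/50$.

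## 3 CERTIFICATION: IDENTIFICATION, LIMITS, AND COST

### 3.1 The district of the outcome

A *district* is a connected component of the bidirected edges. For a diagram $G$, let $T$ be the district of $Y$ in $G[\mathrm{An}(Y)]$, and put

$$D_G=T\setminus\{Y\},\qquad W_G=\mathrm{pa}(T)\setminus T,\qquad Z_G=W_G\cup D_G .$$

The set $Z_G$ is the parent set of $Y$ in the maximal ancestral graph (MAG) of $G$. We call $G$ *confounded* if $D_G\neq\varnothing$. For feasible $G$ and a value $z$ of $Z_G$, define

$$\ell_G(z)=\mathbb E_p[Y\mid Z_G=z],\qquad q_G(z)=\prod_{i\in D_G}p(v_i\mid v_{\mathrm{pre}(i)}),\qquad g_G(z)=q_G(z)\,\ell_G(z).$$

Here $\mathrm{pre}(i)$ denotes predecessors in a topological order of $\mathrm{An}(Y)$. The product is the c-factor of $D_G$ and depends only on $z$ (Tian & Pearl, 2002). We drop the subscript $G$ when it is clear.

### 3.2 Zero-intervention certification

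Say that $(\mathcal G,p)$ *determines an optimum* if some action is optimal in every compatible SCM.

**Theorem 1 (Decision identification).** *The pair $(\mathcal G,p)$ determines an optimum if and only if no feasible diagram is confounded and one assignment of $X_1,\dots,X_d$ minimizes $\ell_G$ for every feasible $G$.*

Whenever the data determine an optimum, it is therefore found by regressing $Y$ on its parents.

For approximate certificates, let $M$ range over compatible SCMs and define

$$b^L=\min_a\inf_Mf_M(a),\qquad b^U=\min_a\sup_Mf_M(a),\qquad R(a)=\sup_M\big[f_M(a)-\min_bf_M(b)\big].$$

The difference $b^U-b^L$ is the PAG-CBO certificate gap with sharp intervals. The worst-case regret $R(a)$ is the best guarantee available by any method, interval-based or not.

**Theorem 2 (The value of sharp bounds).** *We have $b^L=\min_{G\text{ feasible}}\min_zg_G(z)$. Suppose a compatible $M$ has a confounded diagram $G\in[\mathcal G]$. Let $K\ge2$ be the number of joint values of $D_G$, and let $\lambda=\min_z\min\{\ell_G(z),1-\ell_G(z)\}>0$. Then*

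$$b^U-b^L\ge\Big(1-\frac1K\Big)b^U,\qquad R(a)\ge\max\Big\{\frac\lambda2,\Big(1-\frac2K\Big)f_M(a)\Big\}\quad\text{for every }a. \tag{1}$$

In this case, valid observational intervals can certify ε-optimality only for an action whose mean outcome is at most $K\epsilon/(K-1)\le2\epsilon$. As the grid of intervention values is refined, sharp lower bounds become no better than zero. The factor $1-1/K$ is attained for $X\circ\!\!-\!\!\circ Y$ with $X$ uniform and $\mathbb E[Y\mid X]$ constant.

An edge $X\to Y$ is *visible* if some vertex not adjacent to $Y$ has an edge into $X$, or a collider path into $X$ whose inner vertices are parents of $Y$ (Zhang, 2008b). Call a neighbor $X$ of $Y$ in $\mathcal G$ *open* if their edge has no arrowhead at $X$ and is not a visible edge.

**Theorem 3 (Graphical zero–one law).**

*(a) An optimum is determined for every $p$ satisfying Assumption 1 if and only if $Y$ has no open neighbor.*

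*(b) If some open neighbor has no bidirected edge in $\mathcal G$, then an optimum is determined for no such $p$.*

Section 4 shows that the condition on bidirected edges cannot be dropped.

### 3.3 A certification algorithm

A test cannot prove that $Y$ is unconfounded, because the confounding may be arbitrarily weak. Tests can prove that other edges are present, and these edges may be inconsistent with outcome confounding inside $[\mathcal G]$. Our algorithm exploits this.

**Assumption 2 (Terminal outcome).** *Every edge of $\mathcal G$ at $Y$ has an arrowhead at $Y$.*

Only the upper bound uses this assumption.

**Edge tests.** We use versions of the interventional tests of Kocaoglu et al. (2017). Each ordered pair $(i,j)$ of vertices has up to two *slots*, each a finite set of tests.

- A *directed test*, for $i\ne Y$, takes two actions that set all $X$-variables other than $j$ and differ only at $i$. Its *discrepancy* is the difference between their probabilities of a fixed event for $V_j$.
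- A *confounding test* sets all $X$-variables other than $i,j$ and generates $(V_i,V_j)$ in two ways. The first records both on one unit. The second records $V_i$ on one unit and $V_j$ on a fresh unit, on which $i$ is also set to the recorded value if $i\neq Y$. The discrepancy is the difference between the two probabilities of a fixed event.

There are at most $J=2d(d+1)$ slots. An unbiased estimate in $[-1,1]$ of any discrepancy costs at most three samples. An edge $i\to j$ *owns* the directed slot $(i,j)$, and $i\leftrightarrow j$ owns both confounding slots $(i,j)$ and $(j,i)$. An SCM with diagram $G^\star$ is *$\gamma$-detectable* if every slot owned by an edge of $G^\star$ contains a test with discrepancy at least $\gamma$.

**Screening pairs.** Disjoint sets $D,W$ of $X$-variables *screen* an edge set $G_0$ if, with $T=D\cup\{Y\}$, every $G\in[\mathcal G]$ containing $G_0$ satisfies two conditions:

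- $\mathrm{pa}_G(T)\subseteq T\cup W$;
- no ancestor of $W$ lies in $T$ or has a bidirected edge to $T$.

Taking all $X$-variables as $D$ and $W=\varnothing$ always screens. The *least* screening pair minimizes $(|D|,|W|)$ lexicographically, with a fixed rule for ties. Write

$$\mathcal A(D,W)=\{\mathrm{do}(W=w,\ S=s):\ \varnothing\ne S\subseteq D\}.$$

**Algorithm 1 (Confirm edges, then eliminate).** For $k=1,2,\dots$, put $\delta_k=\delta/(4k^2)$ and use fresh samples in each step.

1. Divide $2^k$ samples equally among all tests. In each slot, keep the test with the largest estimated discrepancy.
2. Obtain $n_k=\lfloor2^k/(3J)\rfloor$ estimates for each kept test. Its slot *fires* if $n_k\geq1$ and their mean exceeds $\sqrt{2\log(J/\delta_k)/n_k}$. Let $G_k$ consist of the edges all of whose slots fire.
3. Take the least screening pair $(D,W)$ of $G_k$. Run successive elimination (Even-Dar et al., 2006) at level $(\epsilon,\delta_k)$ on $\mathcal A(D,W)$ and the actions $\mathrm{do}(W=w)$. Give the latter the known values $\mathbb E_p[Y\mid W=w]$. If elimination ends within $2^k$ samples, return its recommendation.

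### 3.4 Theoretical guarantees

Let the true compatible SCM $M^\star$ have diagram $G^\star\in[\mathcal G]$, optimal value $v$, and gaps $\Delta_a=f_{M^\star}(a)-v$. Theorem 2 gives $v>0$. The cost of an unstructured bandit on a set $\mathcal F$ of actions is measured by

$$\Psi_\epsilon(\mathcal F)=\sum_{a\in\mathcal F}(\Delta_a+\epsilon)^{-2}.$$

Call $M^\star$ *$\kappa$-noisy* if $Y$ has a private exogenous variable and equals $0$ with probability at least $\kappa$ given any values of its other inputs. Without noise, inverse-square costs need not arise even in ordinary bandits.

**Theorem 4 (Instance-wise lower bound).** *Let $M^\star$ be $\kappa$-noisy, and let $G\in[\mathcal G]$ be a confounded supergraph of $G^\star$. Fix $\eta\in(0,1)$ and $\epsilon\le\eta v/16$. Let $\mathcal F$ be either of the following.*

*(i) The actions $\mathrm{do}(Z_G=z)$ with $g_G(z)\le(1-\eta)v$.*

*(ii) All of $\mathcal A(D_G,W_G)$, provided $|D_G|\rho\le(1-\eta)v$. Here $\rho$ is the largest probability in $M^\star$ that a variable of $D_G$ takes a given value under an action that does not set it.*

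*Then every $(\epsilon,\delta)$-sound procedure satisfies*

$$\mathbb E_{M^\star}[\tau]\ \ge\ \frac{\kappa(\eta v)^3}{2304}\,\Psi_\epsilon(\mathcal F\setminus\mathcal F_0)\log\frac1\delta \tag{2}$$

*for some $\mathcal F_0$ with $|\mathcal F_0|<3/\eta$. If $\eta\ge3/4$, then $|\mathcal F_0|\le1$.*

For each value of $W_G$, the numbers $g_G(z)$ sum to at most one. Family (i) therefore omits at most $1/((1-\eta)v)$ values of $D_G$ per value of $W_G$, however large the domains are.

**Theorem 5 (Upper bound).** *Under Assumption 2, Algorithm 1 is $(\epsilon,\delta)$-sound. Suppose $(M^\star,G^\star)$ is $\gamma$-detectable. Let $\mathcal A=\mathcal A(D,W)$ for the least screening pair of $G^\star$. Then*

$$\mathbb E_{M^\star}[\tau]\ \le\ B+C\,\frac{d^2}{\gamma^2}\log\frac d{\gamma\delta}+C\,\Psi_\epsilon(\mathcal A)\log\frac{1+|\mathcal A|}{\epsilon\delta}, \tag{3}$$

*where $C$ is universal and $B$ depends only on $d$, $\gamma$ and the domain sizes. Moreover:*

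*(a) If $G^\star$ has no confounded supergraph in $[\mathcal G]$, then $\mathcal A=\varnothing$, so the last term vanishes.*

*(b) If $G\in[\mathcal G]$ contains $G^\star$ and $(D_G,W_G)$ screens $G^\star$, then $\mathcal A=\mathcal A(D_G,W_G)$.*

The graphical hypotheses of Theorems 4 and 5(a) are complementary, which gives the dichotomy. Under Theorems 4(ii) and 5(b) with $\eta=3/4$, the bounds match up to a logarithm, constants depending on $\kappa$ and $v$, one summand, and the ε-independent cost of confirming edges.

For instance, suppose every $X_i$ is a parent of $Y$, with any graph among the $X_i$. All edges $X_i\leftrightarrow Y$ can then be added within the class. If $d\rho\le v/4$, bound (2) sums over all nonempty interventions but one. Knowing $p$ and the PAG then saves essentially nothing over a bandit algorithm that ignores both.

## 4 EXAMPLES

**The same data can hide very different costs.** Let $m\ge16$ be even, and let $X,X'$ be independent and uniform on $\{1,\dots,m\}$. Let $A$ be $\mathbf 1\{X>m/2\}$ flipped with probability $1/4$, and define $A'$ likewise from $X'$. Let $Y$ be Bernoulli with mean $1/2$ if $X,X'\le m/2$, and mean $3/4$ otherwise. Two SCMs without hidden confounders generate this distribution and have the same PAG:

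$$M_1:\ A\to X\to Y\leftarrow X'\leftarrow A',\qquad M_2:\ A\leftarrow X\to Y\leftarrow X'\to A'.$$

In $M_1$, adding $X\leftrightarrow Y$ would make $A$ inseparable from $Y$, and similarly for $X'$. Theorem 5(a) applies with $\gamma=1/4$ and gives cost $B+O(\log(1/\delta))$ for every $\epsilon$.

In $M_2$ both edges can be added, and $m^2/4$ actions are optimal. Theorem 4(ii) gives cost $\Omega(m^2\epsilon^{-2}\log(1/\delta))$ for $\epsilon\le3/128$.

Every POMIS lies in $\{X,X'\}$. A sound procedure that, like PAG-CBO, sets only POMISs and records only $Y$ behaves identically in the two models. It therefore pays the larger cost in $M_1$ too.

**Bidirected edges matter in Theorem 3(b).** Take the directed edges $R_1\to N\leftarrow R_2$, $N\to X$, $N\to X'$, $N\to Y$ and $X'\leftarrow X\to Y$. Add a bidirected triangle on $\{X,X',C\}$ and the edge $C\leftrightarrow Y$. The MAG is symmetric in $X'$ and $Y$, so $X$ is open.

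Let $N$ be binary and let $C=(C^0,C^1)$ be two fair bits. Put $X=C^N$ and $X'=C^{1-N}$, each flipped independently with probability $1/20$. The other mechanisms are arbitrary and positive. We use an inequality in the style of Pearl (1995).

In every feasible diagram, $C$ is not a descendant of $N$ and not an ancestor of $X$, $X'$ or $Y$. The edges out of $N$ are visible. Hence the potential values $(X_n,X'_n,C)$ have law $p(\cdot\mid N=n)$. This gives

$$\Pr(X'_0=X_1)\ge0.9,\qquad \Pr(h(X_0)=X_1)\le0.6\quad\text{for every function }h.$$

Suppose the diagram has $Y\to X$ or $Y\leftrightarrow X$. Since $\{N,X\}$ separates $X'$ from $Y$, it has neither $X'\to X$ nor $X'\leftrightarrow X$. Then $X'_0$ is a function of $X_0$ and of noise independent of $(X_0,X_1)$, contradicting the display. So every feasible diagram is unconfounded with $Z=\{N,X\}$, and an optimum is determined.

## CONCLUSION AND FUTURE WORK

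Under a PAG, the decisive fact is whether outcome confounding can be excluded. Until it is, observational intervals certify only nearly perfect actions, and the surviving parent configurations must be paid for one by one. Once it is, regression finds the optimum.

Our results assume finite domains and that all $X$-variables are manipulable. The upper bound also uses $p$ exactly, and we make no claim about running time. Two questions remain open. The first is a graphical test for "never determined" when every open neighbor has a bidirected edge. The second is the exact cost when no supergraph supplies a screening pair, for example when $D_G$ has a directed path to $W_G$. Bounds (2) and (3) still hold there but need not match.

## A PROOFS

### A.1 Graphical facts

A set is *ancestral* if it contains its ancestors. For such a set $A$, the *moral graph* $m_G(A)$ joins two vertices when both lie in $F\cup\mathrm{pa}(F)$ for some district $F$ of $G[A]$. We use the following published facts.

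**(F1)** Sets $A,B$ are m-separated by $C$ if and only if $C$ separates them in $m_G(\mathrm{An}(A\cup B\cup C))$ (Richardson, 2003).

**(F2)** Two vertices are adjacent in the MAG if and only if an *inducing path* joins them. This is a path whose inner vertices are all colliders and ancestors of an endpoint. A MAG edge has a tail at $u$ exactly when $u$ is an ancestor of the other endpoint (Zhang, 2008b).

**(F3)** If $X\to Y$ is visible, no diagram in $[\mathcal G]$ contains $X\leftrightarrow Y$. If it is invisible in a MAG, some diagram with that MAG contains $X\leftrightarrow Y$ (Zhang, 2008b). The edge from an open neighbor is an invisible edge $X\to Y$ in some MAG of the class (Perković et al., 2018).

**(F4)** In a PAG, suppose the edge $uv$ has an arrowhead at $v$ and the edge $vw$ has a circle at $v$. Then there is an edge $uw$ with an arrowhead at $w$. If $u\to v$, that edge is not bidirected (Zhang, 2008a).

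Fact (F1) has three consequences that we use freely:

- Adding edges that change no ancestral relation and no moral graph preserves membership in $[\mathcal G]$.
- A diagram that contains one member of $[\mathcal G]$ and is contained in another is a member.
- Two members have the same moral graph on any set $A$ that is ancestral in both. Indeed, $u,v$ are nonadjacent in it exactly when $A\setminus\{u,v\}$ separates them.

For any vertex $y$, define $Z_y$ as in Section 3.1 with $y$ in place of $Y$. Its members have inducing paths to $y$, and (F1) separates $y$ from its other ancestors. So $Z_y$ is the MAG parent set of $y$.

### A.2 Rewriting the outcome mechanism

Fix a compatible $M$ with diagram $G\in[\mathcal G]$, and let $U$ collect the exogenous inputs of $T=D\cup\{Y\}$. For $z=(w,x)$, put

$$Y(z)=\varphi_Y(z,U),\qquad \Gamma(z)=\{i\in D:\varphi_i(z,U)\ne z_i\}.$$

Thus $\Gamma(z)$ lists the equations of $D$ that $z$ violates.

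The next lemma adapts the construction behind the sharpness of Manski's bounds. Its point is that the construction never leaves the equivalence class.

**Lemma 1.** *Replace $Y(z)$ by any function of $z$, $U$ and fresh private noise that equals $Y(z)$ when $\Gamma(z)=\varnothing$. The resulting SCM is compatible and has a diagram with the same $D$ and $W$.*

*Proof.* Without intervention, $\Gamma(Z)=\varnothing$ always, so $p$ is unchanged. For the diagram, add $u\to Y$ for all $u\in Z$. Also add $u\leftrightarrow Y$ for every $u\neq Y$ that lies in $T$ or has a bidirected edge to $T$.

Ancestral relations do not change, and an ancestral set containing $Y$ contains $T$. Within such a set, each new bidirected edge stays inside the district $F$ of $Y$, and each new directed edge starts in $F\cup\mathrm{pa}(F)$. Hence no moral graph changes, and neither do $D$ and $W$. ∎

For $a=(S,s)$, write $z\sim a$ if $x$ agrees with $s$ on $S\cap D$. Let $\pi_a(z)$ be the probability that the equations of $\mathrm{An}(Y)\setminus T$, modified by $a$ and with $D$ held at $x$, produce $W=w$.

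**Lemma 2.** *We have $q(z)=\Pr(\Gamma(z)=\varnothing)>0$. Given $\Gamma(z)=\varnothing$, the variable $Y(z)$ has law $p(\cdot\mid z)$. For every action $a$,*

$$f_M(a)=\sum_{z\sim a}\pi_a(z)\,\mathbb E\big[Y(z)\mathbf 1\{\Gamma(z)\subseteq S\}\big],\qquad \sum_w\pi_a(w,x)=1,\qquad \sum_z\pi_a(z)q(z)=1. \tag{4}$$

*Proof.* The formula for $q$ is the c-factor identity of Tian & Pearl (2002).

An acyclic system has a unique solution. So under $a$, we have $Z=z$ exactly when $z\sim a$, $\Gamma(z)\subseteq S$, and the event defining $\pi_a(z)$ occurs. That event is independent of $U$, because $T$ is a district of $G[\mathrm{An}(Y)]$. This proves the first identity in (4), and the second is immediate.

Dropping the part of $a$ that acts on $D$ leaves $\pi_a$ unchanged and gives $Z$ the law $\pi_aq$. This proves the third identity. Finally, the empty action gives $p(z,y)=\pi_\varnothing(z)\Pr(\Gamma(z)=\varnothing,\,Y(z)=y)$, which proves the remaining claims. ∎

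In particular, $g(z)=\mathbb E[Y(z)\mathbf 1\{\Gamma(z)=\varnothing\}]$.

### A.3 Proof of Theorem 2

For any action, fix one $x$ agreeing with it. By (4),

$$f_M(a)\ge\sum_w\pi_a(w,x)g(w,x)\ge\min_zg(z).$$

Rewriting the outcome to $0$ whenever $\Gamma\ne\varnothing$ gives $\mathrm{do}(Z=z)$ the value $g(z)$. This proves the formula for $b^L$.

Now let $G$ be confounded. Let $f^+(a)$ be the value of $a$ after rewriting the outcome to $1$ whenever $\Gamma\ne\varnothing$. Then $f^+(a)\ge f_M(a)$, and (4) gives

$$f^+(a)=1-\sum_{z\sim a}\pi_a\,(q-g)=\sum_{z\not\sim a}\pi_aq+\sum_{z\sim a}\pi_ag\ \ge\ \sum_z\pi_ag\ \ge\ \max\{K\min_zg(z),\ \lambda\}. \tag{5}$$

Hence $b^U\ge Kb^L$, which is the first inequality in (1). For the second there are two cases.

*Case $S\cap D=\varnothing$.* No rewriting changes the value $f^+(a)$ of $a$. Rewriting to $0$ creates an action of value $\min g\le f^+(a)/K$. So $R(a)\ge(1-1/K)f^+(a)$, which is at least both terms in (1).

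*Case $S\cap D\ne\varnothing$.* At least $K/2\ge1$ values of $x$ disagree with $a$, so $\sum_{z\not\sim a}\pi_a(z)\ge K/2$. Let $z_0$ minimize $g$ over $z\not\sim a$. Then

$$g(z_0)\le\frac2K\sum_{z\not\sim a}\pi_ag.$$

On $\Gamma\ne\varnothing$, rewrite the outcome to $0$ at $z_0$ and to $1$ elsewhere. Then $a$ has value $f^+(a)$ and $\mathrm{do}(Z=z_0)$ has value $g(z_0)$. By (5), the difference is at least $(1-2/K)f^+(a)$. It is also at least

$$\sum_{z\not\sim a}\pi_a(q-g)+\sum_{z\sim a}\pi_ag\ \ge\ \lambda\sum_z\pi_aq=\lambda.\qquad∎$$

### A.4 Proof of Theorem 1

If a feasible diagram is confounded, Theorem 2 gives $R(a)>0$ for every $a$.

Otherwise, in each compatible SCM, (4) reads $f_M(a)=\sum_z\Pr_a(Z_G=z)\,\ell_G(z)$. Every $z$ agreeing with $a$ on $S\cap Z_G$ has probability at least $p(Z_G=z,\,S=s)>0$, and every other $z$ has probability zero. So $a$ is optimal exactly when all $z$ agreeing with it minimize $\ell_G$.

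If $a$ is optimal in all compatible SCMs, any full assignment extending it therefore minimizes every $\ell_G$. Conversely, setting the variables to a common minimizer is optimal in all of them. ∎

### A.5 Proof of Theorem 3

**(a)** A confounded diagram has an ancestor $X$ of $Y$ with $X\leftrightarrow Y$, and this $X$ is open by (F2) and (F3). So if there is no open neighbor, every diagram is unconfounded, and $Z_G$ is always the set of visible parents. Theorem 1 then applies.

If there is an open neighbor, (F3) supplies a confounded diagram. No optimum is determined for any positive $p$ that it generates.

**(b)** Let $X$ be an open neighbor with no bidirected edge. We transform an arbitrary feasible $G$ into a confounded feasible diagram.

*Step 1: add edges.* Let $H$ be the MAG of $G$. Its directed edges can be added to $G$, as in Lemma 1. An inducing path for an edge $u\leftrightarrow v$ of $H$ is entirely bidirected and lies in $\mathrm{An}(\{u,v\})$. Adding that edge therefore changes no moral graph. So assume $H\subseteq G$.

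Suppose $u\leftrightarrow v$ is in $H$ but has a circle at $u$ in $\mathcal G$. Then $u$ is an ancestor of $v$ in some $G_2\in[\mathcal G]$. We claim that the acyclic graph $G'=G+(u\to v)$ is in $[\mathcal G]$.

Let $C$ separate $A$ from $B$ in $G$. By (F1), we can enlarge $A$ and $B$, keeping them separated by $C$, until $A\cup B\cup C$ is ancestral. Do this alternately in $G$ and $G_2$ until the union $Q$ is ancestral in both. Then $Q$ is ancestral in $G'$. Since $u\leftrightarrow v$ is already present, $m_{G'}(Q)=m_G(Q)$. So the separation holds in $G'$. Adding an edge creates no separation, and the claim follows.

Repeat both kinds of addition while possible. We obtain a feasible $G$ that contains its MAG $H$, and every bidirected edge of $H$ is bidirected in $\mathcal G$.

*Step 2: the circle component.* Let $\mathcal B$ be the set of vertices joined to $X$ by $\circ\!\!-\!\!\circ$ paths, including $X$. By (F4), all members of $\mathcal B$ receive PAG arrowheads from the same set $P$, which is disjoint from $\mathcal B$.

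No member has a bidirected edge in $\mathcal G$. To see this, suppose $b$ has none, $b\circ\!\!-\!\!\circ b'$, and $c\leftrightarrow b'$. Then $c\to b$ or $c\circ\!\!\to b$. The first contradicts the last clause of (F4). The second, by (F4) applied to $b',c,b$, puts an arrowhead on the edge $b'b$. Induction from $X$ finishes the argument.

Thus, in $H$, each member of $\mathcal B$ has no bidirected edge, and its parents outside $\mathcal B$ are exactly $P$.

*Step 3: give each $b\in\mathcal B$ private noise.* This resampling step is related to the latent-splitting arguments of Evans (2016). Let $F$ be the district of $b$ in $G[\mathrm{An}(b)]$, with exogenous inputs $U_F$. Let $L$ be the set of vertices outside $F$ with a bidirected edge to $F$.

Each $j\in L$ has an inducing path to $b$ and is not an ancestor of $b$. Since $b$ has no bidirected edge in $H$, we get $b\to j$ in $H$. Hence $F\subseteq\mathrm{An}(j)$ and $F\cup\mathrm{pa}(F)\subseteq Z_j=\mathrm{pa}_G(j)$.

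For a value $t$ of $F\cup\mathrm{pa}(F)$, let $E_t$ be the event that all equations of $F$ hold at $t$. Change the SCM in three ways:

- The vertices of $F\setminus\{b\}$ keep using $U_F$.
- The vertex $b$ is drawn from $p(b\mid Z_b)$ with private noise.
- The vertices of $L$ share a new exogenous table $(\tilde U_t)_t$, where $\tilde U_t$ has the law of $U_F$ given $E_t$. They read $t$ from their parents and use $\tilde U_t$ in place of $U_F$.

The probability of a full configuration is the probability that all equations hold at it. By Lemma 2 applied to $b$, the probability that the equations of $F$ hold is unchanged. By construction, so is the conditional probability that the remaining equations hold. Thus $p$ is preserved.

For the diagram, first add all bidirected edges within $L$. This changes no moral graph, because an ancestral set meeting $L$ contains $F$. Then delete the bidirected edges at $b$. The result still contains $H$, so it lies in $[\mathcal G]$ and has MAG $H$. Vertices treated earlier have no bidirected edges and are not in $L$. We can therefore treat all of $\mathcal B$ in turn.

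*Step 4: reorient and confound.* The DAG $H[\mathcal B]$ has no unshielded collider, since the PAG would display it. Its skeleton is therefore chordal and has a Markov equivalent orientation with $X$ as a source.

Markov equivalent DAGs are connected by reversals of *covered* edges, meaning edges $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Such reversals preserve separations (Chickering, 1995). Members of $\mathcal B$ have the same outside parents and no shared noise, so these edges are covered in the full latent DAG. Each reversal also preserves $p$, by Bayes' rule.

Now $X$ has parents $P$, has no bidirected edge, and is a parent of $Y$. Every vertex of $P$ is adjacent to $Y$. This follows from (F4) if the edge $XY$ has a circle at $X$, and from invisibility otherwise. Hence $\{X\}\cup P\subseteq Z_Y$, and adding $X\leftrightarrow Y$ changes no moral graph. The resulting diagram is feasible and confounded, so Theorem 1 applies. ∎

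### A.6 Proof of Theorem 4

Regard $M^\star$ as an SCM with diagram $G$, write $f=f_{M^\star}$, and assume $\mathbb E[\tau]<\infty$.

*Disjoint cells.* Give each $a\in\mathcal F$ an event $E_a$:

- in case (i), $E_a=\{Z=z,\ \Gamma(Z)\ne\varnothing\}$;
- in case (ii), $E_a=\{W=w,\ S=s,\ \Gamma(Z)=S\}$.

In either case these events are pairwise disjoint and lie in $\{\Gamma(Z)\neq\varnothing\}$. For any action $b$, put $o_a(b)=\mathbb E[Y\mathbf 1_{E_a}\mid\mathrm{do}(b)]$. We have

$$f(a)-o_a(a)\le(1-\eta)v. \tag{6}$$

In case (i), the left side equals $g(z)$. In case (ii), $E_a$ fails under $a$ only if $\varphi_i(Z,U)=s_i$ for some $i\in S$. For each $i$, this is the event that $X_i=s_i$ when $i$ alone is released from $a$. It has probability at most $\rho$, which gives (6).

*Exceptional actions.* Say that $b$ *overlaps* $a$ if $o_a(b)>3\eta v/4$. An ε-optimal $b$ has $\sum_ao_a(b)\le f(b)\le17v/16$. It therefore overlaps fewer than $17/(12\eta)$ actions, and at most one if $\eta\ge3/4$.

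Let $\mathcal F_0$ consist of those $a$ for which, with probability above $1/2$, the recommendation $\hat a$ is ε-optimal and overlaps $a$. Summing these probabilities gives the stated bounds on $|\mathcal F_0|$. For $a\notin\mathcal F_0$, the event

$$\Omega_a=\{\tau<\infty,\ \hat a\text{ does not overlap }a\}$$

has probability at least $1/2-\delta$ under $M^\star$.

*Alternative models.* Fix such an $a$ and put

$$\theta=\frac{\Delta_a+2\epsilon}{\Delta_a+\eta v/4}.$$

Since $\Delta_a\le1-v$ and $\epsilon\le\eta v/16$, we have $\theta\le8(\Delta_a+\epsilon)/(\eta v)$ and $1-\theta\ge\eta v/8$.

Let $M_a$ reset $Y$ to $0$ with probability $\theta$ on $E_a$. It is compatible by Lemma 1, and $f_{M_a}(b)=f(b)-\theta o_a(b)$. If $b$ does not overlap $a$, then (6) gives $o_a(a)-o_a(b)\ge\Delta_a+\eta v/4$. Therefore

$$f_{M_a}(b)-f_{M_a}(a)\ge-\Delta_a+\theta(\Delta_a+\eta v/4)=2\epsilon.$$

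Soundness now gives $\Pr_{M_a}(\Omega_a)\le\delta$.

*Information.* We use the standard change of measure (Kaufmann et al., 2016), charging samples to cells instead of actions. Enlarge each observation to contain $Y$ and all exogenous variables except the private noise of $Y$, which in $M_a$ includes the reset coin. This determines $\mathbf V$ and whether $E_a$ occurs.

The two models differ only in the conditional law of $Y$ on $E_a$. There, a law $P$ with $P(0)\ge\kappa$ becomes $P'=(1-\theta)P+\theta\,\mathbf 1_{\{0\}}$, and

$$\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le\theta^2\Big(\frac1\kappa+\frac1{1-\theta}\Big)\le\frac{576(\Delta_a+\epsilon)^2}{\kappa(\eta v)^3}.$$

Let $N_a$ count the rounds in which $E_a$ occurs. The chain rule and data processing applied to $\Omega_a$ give

$$\frac{576(\Delta_a+\epsilon)^2}{\kappa(\eta v)^3}\,\mathbb E_{M^\star}[N_a]\ \ge\ \Big(\frac12-\delta\Big)\log\frac1\delta-\log2\ \ge\ \frac14\log\frac1\delta.$$

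The cells are disjoint, so $\sum_aN_a\le\tau$. Summing over $a\in\mathcal F\setminus\mathcal F_0$ proves (2). ∎

### A.7 Proof of Theorem 5

*Tests.* By Assumption 2, $Y$ has no children in any diagram of $[\mathcal G]$. If $i\to j$ is absent, every directed test for $(i,j)$ therefore has discrepancy zero.

If $i\leftrightarrow j$ is absent, order the pair so that $j$ is not a parent of $i$. Their exogenous inputs are independent, so every confounding test for that order has discrepancy zero.

By Hoeffding's inequality, $G_k$ is contained in the diagram of the sampled SCM except with probability $\delta_k$.

*Screening.* On this event, the chosen pair $(D,W)$ satisfies the two screening conditions in that diagram. Under any action $a=(S,s)$, the value of $W$ is then independent of the exogenous inputs of $T$. The outcome is determined by $W$, those inputs, and $s_{S\cap D}$. Hence

$$f(a)=\sum_w\Pr\nolimits_a(W=w)\,f\big(\mathrm{do}(w,s_{S\cap D})\big),\qquad f(\mathrm{do}(w))=\mathbb E_p[Y\mid W=w].$$

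So the candidates in step 3 include an optimum, and the values treated as known are correct.

*Elimination.* Let $\mathcal A'=\mathcal A(D,W)$. In round $n$, sample each active action of $\mathcal A'$ once and use intervals of radius

$$r_n=\sqrt{\log(4|\mathcal A'|n^2/\delta_k)/(2n)}.$$

Known values have radius zero. Drop any action whose lower endpoint exceeds the least active upper endpoint. Stop when the least upper and least lower endpoints among active actions differ by at most ε, and return the action with the least upper endpoint.

All intervals cover except with probability $\delta_k$. On coverage, an optimum stays active and the output is ε-optimal. Since $\sum_k2\delta_k<\delta$, the algorithm is sound.

On coverage, an action is dropped once $4r_n<\Delta_a$, and the run stops once $2r_n\le\epsilon$. Elimination thus needs $O\big(\Psi_\epsilon(\mathcal A')\log\frac{1+|\mathcal A'|}{\epsilon\delta_k}\big)$ samples.

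*Expected cost.* There are finitely many tests. So there is a $B_0$, depending only on $d$, $\gamma$ and the domain sizes, with the following property. If $2^k\ge B_0$, then with probability at least $0.95$, step 1 keeps a test of discrepancy at least $\gamma/2$ in every slot owned by an edge of $G^\star$.

If also $2^k\ge C'J\gamma^{-2}\log(J/\delta_k)$, for a large universal $C'$, all these slots fire with probability at least $0.95$. Barring a false firing, $G_k=G^\star$. If moreover

$$2^k\ge C'\,\Psi_\epsilon(\mathcal A)\log\frac{1+|\mathcal A|}{\epsilon\delta_k},$$

then epoch $k$ stops with probability at least $0.9-2\delta_k\ge3/4$.

Because $\Psi_\epsilon(\mathcal A)\le|\mathcal A|/\epsilon^2$, the factors $\log k$ are absorbed by the logarithms in (3). So all three conditions hold for every $k\ge k_0$, where $2^{k_0}$ is of the order of the right side of (3). Epoch $k$ uses at most $3\cdot2^k$ fresh samples. The expected cost is therefore at most

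$$3\cdot2^{k_0}\Big(1+\sum_{j\ge0}2^j4^{-j}\Big)=9\cdot2^{k_0},$$

which proves (3).

*Part (a).* Let $G\in[\mathcal G]$ contain $G^\star$. The set $\mathrm{An}_G(Y)$ is ancestral in both diagrams, so their moral graphs on it coincide. Within this set, $Y$ has no child and no bidirected edge in either diagram. Its moral neighbors are therefore its parents, and $\mathrm{pa}_G(Y)=\mathrm{pa}_{G^\star}(Y)$. As $G$ is unconfounded, no ancestor of these parents has a bidirected edge to $Y$. So $(\varnothing,\mathrm{pa}_{G^\star}(Y))$ screens $G^\star$, and $\mathcal A=\varnothing$.

*Part (b).* Let $(D',W')$ be any screening pair of $G^\star$, and put $T'=D'\cup\{Y\}$. In $G$ we have $\mathrm{An}(Y)\subseteq T'\cup\mathrm{An}(W')$. These two sets are disjoint, with no bidirected edge between them. Hence $D_G\subseteq D'$. If equality holds, then $W_G=\mathrm{pa}_G(T')\setminus T'\subseteq W'$. So $(D_G,W_G)$ is the least screening pair. ∎
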